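\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Double Oracle Takes Exponential Time in Game Trees,\\ Whatever the Tie-breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fictitious play and double oracle (DO) are the two basic methods for solving a zero-sum game with a best-response oracle. For fictitious play, Wang gave a lower bound that needs no adversarial tie-breaking. For DO in zero-sum game trees, the exponential lower bound of Zhang and Sandholm lets an adversary choose the initialization, the restricted equilibria and the best responses, and it applies only to a vanishing duality gap. They asked whether any of these adversarial choices can be dropped.

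We drop all three. There are zero-sum game trees of size $\poly(n)$ in which DO meets no ties and its duality gap stays at the largest possible value for $2^n$ iterations. Throughout, every mixture of the strategies found has nearly that gap. A nearly maximal gap persists for $2^n$ iterations even in fully observable stochastic games with two moves per player. In these two-move games fictitious play reaches any fixed accuracy in quasi-polynomial time.
\end{abstract}

\section{Introduction}
Consider a two-player zero-sum game given as a tree with perfect recall. Solving it means solving
\[
\max_{\mu}\min_{\nu}\ u(\mu,\nu),
\]
where $\mu,\nu$ are mixed strategies and $u\in[-1,1]$ is the expected payoff of the row player. There may be exponentially many pure strategies, but finding a best response is a single-agent problem. This makes best-response algorithms attractive in large games.

Such an algorithm keeps two lists of pure strategies, $x_0,\dots,x_t$ and $y_0,\dots,y_t$. For an exploration parameter $\gamma\in[0,1]$, consider the update
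\begin{equation}\label{eq:do}
\begin{cases}
(\hat x_t,\hat y_t)\gets\text{a Nash equilibrium of the game restricted to the two lists}\\
\mu_t\gets(1-\gamma)\hat x_t+\frac{\gamma}{t+1}\sum_{s\le t}x_s,\qquad
\nu_t\gets(1-\gamma)\hat y_t+\frac{\gamma}{t+1}\sum_{s\le t}y_s\\
x_{t+1}\gets\argmax_x u(x,\nu_t),\qquad y_{t+1}\gets\argmin_y u(\mu_t,y).
\end{cases}
\end{equation}
The case $\gamma=1$ is \emph{fictitious play} (FP)~\cite{brown,robinson}. The case $\gamma=0$ is \emph{double oracle} (DO)~\cite{mcmahan}. DO underlies policy-space response oracles~\cite{psro}, which have been applied to games as large as Barrage Stratego~\cite{pipeline}. In practice it often needs few iterations.

A lower bound for (\ref{eq:do}) says little about the algorithm if it disappears when ties are broken differently. For FP, the lower bound of Daskalakis and Pan~\cite{dp} had this weakness, and Wang~\cite{wang} found a slow game without ties. For DO in game trees the weakness has remained. Zhang and Sandholm~\cite{zs} gave a zero-sum tree of size $O(k)$ in which DO needs $2^{\Omega(k)}$ iterations to bring the duality gap below $2/k$. Their run uses an adversarial initialization, adversarial restricted equilibria and adversarial best responses. Small changes to the algorithm make their instance easy~\cite{interior}. They asked whether an exponential bound survives the removal of any one of the three assumptions. We consider the strongest form of the question:
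\begin{quote}
\emph{If no ties occur, does double oracle reach even a fixed accuracy in a number of iterations polynomial in the size of the tree?}
\end{quote}

The answer is no. The duality gap always lies in $[0,2]$, and we prove the following.
\begin{enumerate}
\item In a game of size $\poly(n)$ with two moves per player, DO has gap at least $2-2/n$ for $2^n$ iterations, from every common initial pure strategy (Theorem~\ref{thm:main}). All restricted equilibria and best responses are unique. The bound tolerates inverse-polynomial errors and extends to random initialization. With exploration it becomes $2(1-\gamma)-2/n$. The game is also a fully observable stochastic game, which answers a second question of~\cite{zs}.
\item In the same game FP reaches any fixed accuracy in $\exp(O(\log^2n))$ iterations. This follows from an upper bound for all games with a bounded number of stages (Theorem~\ref{thm:fp}).
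\item In a deeper tree of size $\poly(n)$, again without ties, the gap of DO is exactly $2$ for $2^n$ iterations. Every pair of mixtures of the strategies found has gap at least $2-2/n$, so no averaging of the output helps (Theorem~\ref{thm:pop}).
\end{enumerate}
In terms of the size $S$ of the tree, the lower bounds are $2^{S^{\Omega(1)}}$, while DO always terminates within $2^{O(S)}$ iterations. We have not optimized the exponent, and we make no claim for arbitrary pairs of distinct initial strategies.

\subsection{Related work}
\paragraph{Analysis of double oracle} Game trees can be solved in polynomial time by linear programming~\cite{kmv}. Variants of DO that add sequences or actions, rather than whole strategies, need only polynomially many iterations~\cite{bosansky,xdo}. Zhang and Sandholm~\cite{zs} have a tie-free exponential bound for partially observable stochastic games, based on the game ``name the bigger number''. That game has an exponentially large tree. We use the same run of DO, in which each new strategy beats all earlier ones. The audit in Section~\ref{sec:pop} builds on the random spot check in their general-sum incrementing game.

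\paragraph{Analysis of fictitious play} Wang~\cite{wang} coupled copies of rock-paper-scissors to obtain the rate $\Theta(t^{-1/3})$ without ties. Abernethy, Lazarsfeld and Wibisono~\cite{alw} extended this to $\Theta(t^{-1/k})$ for every $k\ge2$. Our counters likewise use a fast cycle to drive a slow one. FP on game trees was developed in~\cite{xfp}.

\paragraph{Communication complexity} We use fingerprinting by random primes~\cite{kr}, the logarithmic protocol for Greater-Than~\cite{nisan,frpu}, and Newman's reduction of randomness~\cite{newman}. The upper bound for FP adapts round elimination~\cite{mnsw,sv}.

\section{Preliminaries}
\subsection{Notations}
The duality gap of a pair of mixed strategies is
\[
\gap(\mu,\nu)=\max_xu(x,\nu)-\min_yu(\mu,y).
\]
The size of a game is the number of nodes in its tree. Two pure strategies are identified if they differ only at information sets that their own earlier actions exclude. In a \emph{fully observable stochastic game}, both players see the current state and act simultaneously. The state and the two actions determine the distribution of the next state or of the terminal payoff. Actions are not observed.

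\subsection{Symmetric games}
Our games are symmetric: the players have the same strategies and $u(z,z')=-u(z',z)$. Given pure strategies $z_0,z_1,\dots$, write
\[
\bar z_t=(1-\gamma)z_t+\frac{\gamma}{t+1}\sum_{s\le t}z_s .
\]
For $0<\rho\le1$, call $z_0,\dots,z_T$ a \emph{ladder with margin $\rho$} if
\begin{align}
u(z_t,z_s)&\ge\rho&&\text{for all }s<t\le T,\label{eq:beats}\\
u(z_{t+1},\bar z_t)&\ge u(z,\bar z_t)+\rho&&\text{for all }t<T\text{ and all pure }z\ne z_{t+1}.\label{eq:next}
\end{align}
A run of (\ref{eq:do}) is \emph{$\eta$-accurate} if it uses payoffs within $\eta$ of $u$, solves each restricted game to gap $\eta$, and picks pure responses within $\eta$ of the best.

\begin{lemma}\label{lem:ladder}
Let $z_0,\dots,z_T$ be a ladder with margin $\rho$, and let $x_0=y_0=z_0$. For every $t<T$, the restricted equilibrium and both best responses are unique, $x_{t+1}=y_{t+1}=z_{t+1}$, and
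\[
\gap(\mu_t,\nu_t)=2u(z_{t+1},\bar z_t).
\]
An $\eta$-accurate run with $\eta\le\rho^2/16$ produces the same lists, and its gap differs from this value by at most $\rho$.
\end{lemma}
\begin{proof}
Suppose both lists are $z_0,\dots,z_t$. Let $\xi$ be the total mass that $\hat x_t$ and $\hat y_t$ put on strategies other than $z_t$. By (\ref{eq:beats}), their gap in the restricted game is at least
\[
u(z_t,\hat y_t)-u(\hat x_t,z_t)\ge\rho\xi .
\]
In an exact run $\xi=0$, so $\mu_t=\nu_t=\bar z_t$ and (\ref{eq:next}) completes the induction.

In an $\eta$-accurate run, both errors are at most $3\eta$ when measured with $u$. Hence $\xi\le3\eta/\rho$. The advantage of $z_{t+1}$ over any other response is at least $\rho-4\xi\ge\rho/4>3\eta$, so both players still choose it. The gap changes by at most $2\xi+2\eta\le\rho$.
\end{proof}

\section{The counter game}\label{sec:counter}
Fix $n\ge2$. Let $q_1<\dots<q_n$ be the first $n$ odd primes, and set
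\[
P_j=q_1\cdots q_j\quad(P_0=1),\qquad w=q_n\le(n+1)^2,\qquad \kappa=\frac1{200n^3},\qquad\theta=1-\frac1{4n^2}.
\]

The \emph{clock game} with modulus $q\ge3$ is a variant of rock-paper-scissors. The players choose $a,a'\in\Z_q$. A player whose number is the opponent's plus one wins $1$ if her number is $0$, and wins $1-1/n$ otherwise. In all other cases the payoff is $0$. Repeated best responses walk around $\Z_q$, and their payoff rises once every $q$ steps.

The \emph{counter game} $C_{p,j}$ counts the times at which $j$ such rises coincide. Here $p\ge1/\kappa$ is a prime and $0\le j<n$. The row player first chooses a \emph{phase} and a \emph{count}, $(r,c)\in\Z_p^2$, and the column player chooses $(r',c')$. A player \emph{leads} if her phase is the opponent's plus one.
\begin{itemize}
\item If nobody leads, the game ends. The row player gets $\kappa$ if $c-c'\in\{1,\dots,w\}$, gets $-\kappa$ if $c'-c\in\{1,\dots,w\}$, and gets $0$ otherwise. The cases are disjoint because $p>2w$.
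\item Suppose the row player leads; the other case is symmetric. If $c=c'+1$, a \emph{probe} takes place. If $c=c'$, a fair coin decides between a probe and ending the game with payoff $\theta$ to the leader. For any other $c$ the payoff is $0$.
\item In a probe, chance draws $i$ uniformly from $\{1,\dots,2n\}$. If $i>j$, the leader gets $1$. If $i\le j$, the game moves to state $i$, where the clock game with modulus $q_i$ is played.
\end{itemize}
This is a symmetric, fully observable stochastic game. A pure strategy is a tuple $z=(r,c,a_1,\dots,a_j)$. Write $g$ for the expected payoff. A probe pays the leader $1$ with probability more than $1/2$, which gives the following.

\begin{fact}\label{fact:lead}
If $z'$ leads $z$, then $g(z,z')\le0$. If nobody leads, then $|g(z,z')|\le\kappa$.
\end{fact}

Define the \emph{successor} $\sigma z$ by adding one to $r$ and to every $a_i$, and adding one to $c$ exactly when all the new $a_i$ are $0$. By the Chinese remainder theorem, along any orbit of $\sigma$ the count advances exactly once every $P_j$ steps.

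\begin{lemma}\label{lem:succ}
For every pure $z'$ we have $g(\sigma z',z')\ge1-\frac1{2n}$. If $z\ne\sigma z'$ leads $z'$, then $g(z,z')\le g(\sigma z',z')-\frac1{8n^2}$.
\end{lemma}
\begin{proof}
Let $V$ be the value of a probe to the leader. It is maximized by $a_i=a_i'+1$ for all $i\le j$, where it equals
\[
V^*=1-\frac{k}{2n^2}\ge1-\frac1{2n},\qquad k=|\{i\le j:a_i'+1\ne0\}|.
\]
Any other clock action earns at most $0$, and so lowers $V$ by at least $(1-1/n)/(2n)\ge1/(4n)$.

The leader earns $V$ with $c=c'+1$, earns $(V+\theta)/2$ with $c=c'$, and earns $0$ otherwise. If $k=0$, then $V^*-\theta=1/(4n^2)$. If $k\ge1$, then $\theta-V^*\ge1/(4n^2)$. So it is best to advance exactly when $k=0$, and the best payoff is at least $V^*$. A wrong count costs at least $1/(8n^2)$. With the right count, a wrong clock action costs at least $1/(8n)$.
\end{proof}

The successor remains the best response under exploration.

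\begin{lemma}\label{lem:explore}
Let $\gamma\le1-1/n$, let $z_0$ be any pure strategy of $C_{p,j}$, and let $z_t=\sigma^tz_0$. For all $t$ and all pure $z\ne z_{t+1}$,
\[
g(z_{t+1},\bar z_t)\ge1-\gamma-\frac1{2n}-3\kappa
\qquad\text{and}\qquad
g(z_{t+1},\bar z_t)\ge g(z,\bar z_t)+\kappa .
\]
\end{lemma}
\begin{proof}
In $\bar z_t$, each index $s<t$ has weight $\omega=\gamma/(t+1)$, and index $t$ has weight $\lambda=1-\gamma+\omega\ge1/n+\omega$.

Suppose $z$ leads $z_t$. For $s<t$, somebody leads in the pair $(z,z_s)$ only if $t-s\equiv0$ or $-2\pmod p$. There are at most $2(t+1)/p$ such indices, of total weight at most $2\kappa$. By Fact~\ref{fact:lead},
\[
|g(z,\bar z_t)-\lambda g(z,z_t)|\le3\kappa .
\]
Lemma~\ref{lem:succ} now gives $g(z_{t+1},\bar z_t)\ge\lambda-\frac1{2n}-3\kappa$, which implies the first claim. It also shows that any other strategy leading $z_t$ is worse by at least $\lambda/(8n^2)-6\kappa\ge19\kappa$.

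Suppose $z$ does not lead $z_t$. The indices that it leads lie in one residue class and exclude $t$, so their weight is at most $\omega+\kappa$. By Fact~\ref{fact:lead}, $g(z,\bar z_t)\le\omega+2\kappa$. This is below $g(z_{t+1},\bar z_t)$ by at least $\frac1{2n}-5\kappa\ge\kappa$.
\end{proof}

\section{A Hard Instance for Double Oracle}
Section~\ref{sec:derive} explains why counter games can be combined into a ladder. Section~\ref{sec:instance} defines the game and Section~\ref{sec:proof} proves the lower bound. Section~\ref{sec:fp} compares DO with FP on this game.

\subsection{Deriving the instance}\label{sec:derive}
The obvious way to obtain (\ref{eq:beats}) is the payoff $u(z_t,z_s)=\mathrm{sign}(t-s)$. This matrix has rank at least $T$. The payoff matrix of a tree has rank at most its number of leaves, since each leaf contributes a matrix of rank at most one. So a small tree can only compare $t$ with $s$ approximately.

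An approximate comparison is enough for (\ref{eq:beats}). The difficulty is (\ref{eq:next}). A best response is free to name a much larger number, or to answer inconsistently and profit from the errors of the comparison.

The phase resolves this. A best response faces a known opponent, so it can lead for every prime $p$ at once. It is then paid only for producing the successor. In contrast, when $t-s\ge2$, few primes divide $t-s\pm1$. For almost every $p$ nobody leads, and the counts are compared. Thus the two conditions are enforced in different parts of the tree.

\subsection{The instance}\label{sec:instance}
Let $\mathcal P$ consist of the $m=8n^3w/\kappa$ smallest primes that are at least $1/\kappa$. In the game $G_n$, chance draws
\[
(p,j)\in\mathcal P\times\{0,\dots,n-1\}
\]
uniformly and shows it to both players, who then play $C_{p,j}$.

All these primes are at most $\poly(n)$. So $G_n$ is a fully observable stochastic game with $\poly(n)$ states and actions, in which each player moves at most twice. Unrolling it gives a tree with perfect recall of size $\poly(n)$, with the same pure strategies and payoffs. Every probability and payoff has $O(\log n)$ bits. A pure strategy consists of one pure strategy for each $C_{p,j}$, and we let $\sigma$ act on all of them together.

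\subsection{Lower bound proof}\label{sec:proof}
\begin{lemma}\label{lem:compare}
For every pure strategy $z$ of $G_n$ and every $1\le d\le2^n$, we have $u(\sigma^dz,z)\ge\kappa/(2n)$.
\end{lemma}
\begin{proof}
The case $d=1$ follows from Lemma~\ref{lem:succ}. Let $d\ge2$. Call $p\in\mathcal P$ \emph{bad} if it divides $d-1$ or one of the numbers
\[
\lfloor d/P_j\rfloor+i,\qquad 0\le j<n,\quad1\le i\le w+1 .
\]
These are at most $2nw$ positive integers, each smaller than $\kappa^{-n}$. So at most $2n^2w$ primes are bad, a fraction $\beta\le\kappa/(4n)$ of $\mathcal P$.

Suppose $p$ is not bad. The list includes $d-1$ and $d+1$, so nobody leads in any $C_{p,j}$. During $d$ steps, the count in $C_{p,j}$ advances $e_j$ times, where $e_j$ is $\lfloor d/P_j\rfloor$ or $\lfloor d/P_j\rfloor+1$. A negative payoff would require $p\mid e_j+i$ for some $1\le i\le w$, making $p$ bad. So all $n$ payoffs are nonnegative.

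Since $P_n>2^n$, some $j<n$ satisfies $P_j\le d<P_{j+1}$. For this $j$ we have $1\le e_j\le q_{j+1}\le w$, and the payoff is $\kappa$. Averaging over $p$ and $j$,
\[
u(\sigma^dz,z)\ge(1-\beta)\frac\kappa n-\beta\ge\frac\kappa{2n}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0\le\gamma\le1-1/n$. Run (\ref{eq:do}) on $G_n$ from $x_0=y_0=z_0$, where $z_0$ is any pure strategy. For every $t<2^n$, the restricted equilibrium and both best responses are unique, and
\[
\gap(\mu_t,\nu_t)\ge2(1-\gamma)-\frac2n .
\]
The bound on the gap also holds for every $\eta$-accurate run, for some $\eta=n^{-O(1)}$.
\end{theorem}
\begin{proof}
Let $z_t=\sigma^tz_0$ and $\rho=\kappa/(mn)$. Lemma~\ref{lem:compare} gives (\ref{eq:beats}) with $T=2^n$. A strategy $z\ne z_{t+1}$ differs from $z_{t+1}$ in at least one of the $mn$ counter games. By Lemma~\ref{lem:explore}, it loses at least $\kappa$ there and gains nothing elsewhere, which gives (\ref{eq:next}). By Lemmas~\ref{lem:ladder} and~\ref{lem:explore}, the gap of any $(\rho^2/16)$-accurate run is at least $2(1-\gamma)-1/n-6\kappa-\rho$, and $6\kappa+\rho\le1/n$.
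\end{proof}

\paragraph{Random initialization} Fix $z_0$, and replace its action at each state by $k$ identical copies. If there are $S_0$ states with at most $A$ actions each, take $k=2nS_0A$. The size remains polynomial. Two independent uniformly random pure strategies are then both copies of $z_0$ with probability at least $1-1/n$. The only ties are between identical copies, so the bound on the gap holds under every tie-breaking rule. After a random relabeling of each player's actions, the same is true of any initial pair of pure strategies chosen independently of the relabeling.

\paragraph{Other consequences} Theorem~\ref{thm:main} allows an inverse-polynomial perturbation of every terminal payoff, so DO does not have polynomial smoothed complexity either. The $\alpha$-double oracle algorithm, proposed in~\cite{zs} as a possible remedy, keeps a response only if it gains at least $\alpha$. For $\gamma=0$ every response here gains at least $1-1/n$, so that algorithm follows the same run whenever $\alpha\le1-1/n$.

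The bound does not depend on equilibria having large support. Add a first move ``stop'' to each counter game, which pays $\kappa$ to a player who stops alone and $0$ if both stop. Always stopping is a pure equilibrium. If $z_0$ never stops, then stopping earns $\kappa\le\omega+2\kappa$ in the proof of Lemma~\ref{lem:explore}, and the run is unchanged.

\subsection{Comparison with fictitious play}\label{sec:fp}
In an \emph{$H$-stage game}, the following happens $H$ times. Chance sends each player a private signal, whose distribution may depend on the whole history, and then both players act simultaneously. The players have perfect recall.

\begin{theorem}\label{thm:fp}
Consider a zero-sum $H$-stage game with payoffs in $[-1,1]$ and at most $A\ge2$ actions per information set. For $\varepsilon\in(0,1]$, let $L=\lceil2048H^2\varepsilon^{-2}\ln A\rceil$. From any initial pure strategies and under any tie-breaking, FP satisfies
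\[
\gap(\mu_t,\nu_t)\le\varepsilon\qquad\text{for all }t\ge\lceil16/\varepsilon\rceil^{2L^H}.
\]
\end{theorem}
The proof is in Appendix~\ref{app}. After padding early endings with a dummy stage, $G_n$ has $H=2$ and $A=\poly(n)$. So FP reaches any fixed accuracy in $\exp(O(\log^2n))$ iterations, while DO needs $2^n$.

\section{A Hard Instance for All Mixtures}\label{sec:pop}
In $G_n$ a new strategy beats most old ones only narrowly, so one might hope to repair DO by returning a different mixture of its list. We now rule this out. The counts are replaced by a sharper comparison, and the probe by a general audit.

\subsection{The instance}
Let $\delta=1/(7n)$, and write numbers with $b=n+1$ bits. We use the following theorem on noisy binary search.

\begin{fact}[Feige, Raghavan, Peleg and Upfal~\cite{frpu}]\label{fact:search}
An unknown $j^*\in\{1,\dots,b\}$ can be found with probability at least $1-\delta$ using $O(\log(b/\delta))$ adaptive questions ``is $j^*\le j$?'', when each answer is independently wrong with probability $1/3$.
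\end{fact}

\paragraph{Comparison} Suppose the players hold distinct numbers, and $j^*$ is the first position from the top where they differ. To test whether $j^*\le j$, a referee asks both for the parity of a uniformly random subset of the top $j$ bits. If the answers differ she records ``yes''. Otherwise she records ``yes'' with probability $1/3$. Whether or not $j^*\le j$, the record is wrong with probability exactly $1/3$. She runs the search of Fact~\ref{fact:search} and then asks both players for the bit at the position found. The row player receives her answer minus the column player's.

A \emph{seed} specifies all the referee's randomness. By Hoeffding's inequality and a union bound over the $4^b$ pairs, there is a list of $O(b/\delta^2)$ seeds such that, for every pair of distinct numbers, the search fails on at most a $2\delta$ fraction of the list. The referee draws her seed uniformly from this list. Given the seed, her questions depend only on which earlier answers agreed. So only $\poly(n)$ sequences of questions can occur, each of length $O(\log n)$.

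Let $F(t)$ list all the parities of $t$ that she might ask for. The next lemma makes the step from $F(t)$ to $F(t+1)$ locally checkable.

\begin{lemma}\label{lem:cells}
There are $\poly(n)$ \emph{cells} $k$, with values $v_k(t)\in\{0,1\}$, such that each entry of $F(t)$ is the value of a fixed cell. For each cell $k$ there are cells $k',k''$ and a Boolean function $f_k$ with
\[
v_k(t+1)=f_k\bigl(v_{k'}(t),v_{k''}(t)\bigr)\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
Work modulo $2^b$. Adding a constant and evaluating $F$ can be done by a circuit of fan-in two whose size is at most a polynomial in $n$ independent of the constant. Choose $D=\poly(n)$ larger than this bound. By inserting copy gates, we obtain a circuit for
\[
x\mapsto\bigl(x+D,\ F(x+D)\bigr)
\]
with exactly $D$ layers, each reading only the previous one. The cells are its gates. A gate in layer $i$ holds at time $t$ its value on input $t-i$. Layer $D$ then holds $(t,F(t))$. Layer $1$ at time $t+1$ is computed from the copy of $t$ in layer $D$ at time $t$. For $i>1$, layer $i$ at time $t+1$ is computed from layer $i-1$ at time $t$.
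\end{proof}

We regard each question as the name of a cell. Let $\mathcal Q$ contain all sequences of one or two cells, and all nonempty prefixes of the sequences used in a comparison. Then $|\mathcal Q|=\poly(n)$.

In the game $G_n'$, chance publicly draws $p$ uniformly from the first $m'=2n/\delta$ odd primes. Each player privately chooses a phase in $\Z_p$, and leading is defined as before. Chance acts as the referee.
\begin{itemize}
\item If nobody leads, the game ends in a draw with probability $\delta$. Otherwise a comparison takes place.
\item If somebody leads, an \emph{audit} takes place. The leader is asked a uniformly random sequence in $\mathcal Q$, ending in some cell $k$. The other player is asked $(k',k'')$. The leader wins $1$ if her last answer equals $f_k$ of the other player's two answers. Otherwise the payoff is $0$.
\end{itemize}
Questions arrive one at a time, and each is answered with one bit. A player sees only $p$, her own questions and her own actions. In particular she is not told whether she is being audited. The game is symmetric, has perfect recall, and has terminal payoffs in $\{-1,0,1\}$. Each play has $O(\log n)$ answers, so the size is $\poly(n)$.

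A pure strategy specifies, for each $p$, a phase and one answer for every sequence in $\mathcal Q$. Let $z_t$ choose the phase $t\bmod p$ and always answer question $k$ with $v_k(t)$.

\subsection{Lower bound proof}
\begin{theorem}\label{thm:pop}
Let $n\ge2$, and run DO on $G_n'$ from $x_0=y_0=z_0$. For every $t<2^n$, the restricted equilibrium and both best responses are unique, and $\gap(\mu_t,\nu_t)=2$. Moreover,
\[
\gap(\mu,\nu)\ge2-\frac2n
\]
for all mixtures $\mu$ of $x_0,\dots,x_t$ and $\nu$ of $y_0,\dots,y_t$.
\end{theorem}
\begin{proof}
Fix $p$ and consider a response to $z_t$. If $z_t$ leads, the response earns at most $0$. If nobody leads, it earns at most $1-\delta$. If the response leads, then by Lemma~\ref{lem:cells} it earns the fraction of sequences in $\mathcal Q$ on which it agrees with $z_{t+1}$. Hence $u(z_{t+1},z_t)=1$, and (\ref{eq:next}) holds for $\gamma=0$ with $\rho=\min\{\delta,1/|\mathcal Q|\}/m'$.

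Now let $0\le s<t\le2^n$ with $t-s\ge2$. Somebody leads in $(z_t,z_s)$ only if $p$ divides $t-s-1$ or $t-s+1$. At most $2n$ odd primes do, so this has probability at most $\delta$. The forced draw has probability at most $\delta$, and a failed search at most $2\delta$. In every other case $z_t$ wins $1$. Therefore
\begin{equation}\label{eq:wide}
u(z_t,z_s)\ge1-2\delta-\delta-4\delta=1-\frac1n .
\end{equation}
So $z_0,\dots,z_{2^n}$ is a ladder, and Lemma~\ref{lem:ladder} gives the first claim. For the second, (\ref{eq:wide}) shows that $z_{t+1}$ earns at least $1-1/n$ against each of $\mu$ and $\nu$.
\end{proof}

For random initialization, add an opening move with one action that continues as above and $2n$ actions that let the referee play $z_0$ on the player's behalf. With probability at least $1-1/n$, two uniformly random opening moves are both of the second kind. These copies of $z_0$ are never best responses during the run.

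\begin{thebibliography}{99}
\small
\bibitem{alw} J.~Abernethy, J.~Lazarsfeld and A.~Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
\bibitem{bosansky} B.~Bo\v{s}ansk\'y, C.~Kiekintveld, V.~Lis\'y and M.~P\v{e}chou\v{c}ek. An exact double-oracle algorithm for zero-sum extensive-form games with imperfect information. \emph{JAIR}, 2014.
\bibitem{brown} G.~W.~Brown. Iterative solution of games by fictitious play. In \emph{Activity Analysis of Production and Allocation}, 1951.
\bibitem{dp} C.~Daskalakis and Q.~Pan. A counter-example to Karlin's strong conjecture for fictitious play. \emph{FOCS}, 2014.
\bibitem{frpu} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM J.\ Comput.}, 1994.
\bibitem{xfp} J.~Heinrich, M.~Lanctot and D.~Silver. Fictitious self-play in extensive-form games. \emph{ICML}, 2015.
\bibitem{interior} Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.
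\bibitem{kr} R.~M.~Karp and M.~O.~Rabin. Efficient randomized pattern-matching algorithms. \emph{IBM J.\ Res.\ Dev.}, 1987.
\bibitem{kmv} D.~Koller, N.~Megiddo and B.~von Stengel. Fast algorithms for finding randomized strategies in game trees. \emph{STOC}, 1994.
\bibitem{psro} M.~Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. \emph{NeurIPS}, 2017.
\bibitem{pipeline} S.~McAleer, J.~Lanier, R.~Fox and P.~Baldi. Pipeline PSRO: A scalable approach for finding approximate Nash equilibria in large games. \emph{NeurIPS}, 2020.
\bibitem{xdo} S.~McAleer, J.~Lanier, K.~Wang, P.~Baldi and R.~Fox. XDO: A double oracle algorithm for extensive-form games. \emph{NeurIPS}, 2021.
\bibitem{mcmahan} H.~B.~McMahan, G.~J.~Gordon and A.~Blum. Planning in the presence of cost functions controlled by an adversary. \emph{ICML}, 2003.
\bibitem{mnsw} P.~B.~Miltersen, N.~Nisan, S.~Safra and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{JCSS}, 1998.
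\bibitem{newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inf.\ Process.\ Lett.}, 1991.
\bibitem{nisan} N.~Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, 1993.
\bibitem{robinson} J.~Robinson. An iterative method of solving a game. \emph{Annals of Mathematics}, 1951.
\bibitem{sv} P.~Sen and S.~Venkatesh. Lower bounds for predecessor searching in the cell probe model. \emph{JCSS}, 2008.
\bibitem{wang} Y.~Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
\bibitem{zs} B.~H.~Zhang and T.~Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. \emph{IJCAI}, 2024. arXiv:2405.06797.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}
\subsection{Theorem~\ref{thm:fp}}
If the gap stays large, later strategies must beat earlier ones at every time scale. We find a scale at which nearby blocks of iterations play almost identically.

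\paragraph{Growth of the gap} Let $E_0=0$ and $E_t=t\,\gap(\mu_{t-1},\nu_{t-1})$, and put $K(t,s)=u(x_t,y_s)-u(x_s,y_t)$. By the definition of the gap, $E_a\ge\sum_{s<a}K(t,s)$ for all $a$ and $t$. Equality holds for $a=t$, because $x_t,y_t$ are best responses. Since $K(t,t)=0$, the sequence $E_t$ is nondecreasing, and
\begin{equation}\label{eq:window}
0\le E_t-E_a\le\sum_{a\le s<t}K(t,s)\le2(t-a)\qquad(a\le t).
\end{equation}
Let $\ell=\lceil16/\varepsilon\rceil$, $R=\ell^2$ and $N=R^{L^H}$. We show that $E$ grows by at most $\varepsilon N/2$ over any window of $N$ iterations. This suffices, since then $E_t\le\lceil t/N\rceil\varepsilon N/2\le\varepsilon t$ for $t\ge N$.

\paragraph{Choosing a scale} For $0\le j\le L^H$, partition the window into consecutive blocks of length $R^j$. Let $B_j$ be the block containing one uniformly random iteration, so that $B_0\subset B_1\subset\cdots$.

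For a block $C$ and an information set $I$, let $r_C(I)$ be the fraction of iterations in $C$ whose strategy takes all of its owner's actions leading to $I$. Let $\pi_C(I)$ be the distribution of the action at $I$ among those iterations, chosen arbitrarily if there are none. By perfect recall, the behavior strategy $\pi_C$ is equivalent to the uniform mixture over $C$.

We choose nested integer intervals $[i_h,j_h]$ of length $L^{H-h}$, starting from $[i_0,j_0]=[0,L^H]$. The \emph{reference strategies} play $\pi_{B_{j_h}}$ at stage $h$. Suppose the intervals up to index $h-1$ have been chosen. For an information set $I$ of stage $h$, let $W(I)$ be the sum, over histories in $I$, of the product of the chance probabilities and the opponent's reference probabilities. It is determined by $B_{j_{h-1}}$. For any block $C$, the numbers $W(I)r_C(I)$ sum to $1$ over each player's information sets of stage $h$.

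For $j\le j_{h-1}$, summing over both players' information sets of stage $h$, define
\[
\Phi_h(j)=\E\sum_IW(I)\,r_{B_j}(I)\,\mathrm{Ent}\bigl(\pi_{B_j}(I)\bigr)\in[0,2\ln A],
\]
where $\mathrm{Ent}$ is Shannon entropy. For $i\le j$, the conditional expectation of $r_{B_i}(I)\pi_{B_i}(I)$ given $B_j$ is $r_{B_j}(I)\pi_{B_j}(I)$. Hence
\begin{equation}\label{eq:kl}
\Phi_h(j)-\Phi_h(i)=\E\sum_IW(I)\,r_{B_i}(I)\,\mathrm{KL}\bigl(\pi_{B_i}(I)\,\|\,\pi_{B_j}(I)\bigr)\ge0 .
\end{equation}
Split $[i_{h-1},j_{h-1}]$ into $L$ equal intervals, and let $[i_h,j_h]$ be one on which $\Phi_h$ grows by at most $2\ln A/L$.

The last interval has the form $[i,i+1]$. For a block $C=B_i$, define
\[
e(C)=\sum_{h=1}^H\ \sum_{I\text{ of stage }h}W(I)\,r_C(I)\,\mathrm{TV}\bigl(\pi_C(I),\pi_{B_{j_h}}(I)\bigr),
\]
where $\mathrm{TV}$ is total variation distance. Since $i_h\le i\le j_h$ for all $h$, equation (\ref{eq:kl}), Pinsker's inequality and Cauchy--Schwarz give
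\begin{equation}\label{eq:small}
\E\,e(B_i)\le H\sqrt{2\ln A/L}\le\varepsilon/32 .
\end{equation}

\paragraph{Nearby blocks play alike} Let $C,C'$ be blocks of length $R^i$ inside one block of length $R^{i+1}$. They have the same reference strategies. Run the pair $(\pi_C,\pi_{C'})$ alongside the reference pair. While the histories agree, use the same chance moves and couple each player's two action distributions maximally, independently for the two players.

An action is taken in both runs with the smaller of its two probabilities. So the runs reach a row information set $I$ together with probability at most $W(I)r_C(I)$. The same holds for the column player with $C'$. The runs therefore separate with probability at most $e(C)+e(C')$, and their expected payoffs differ by at most twice that. Applying this also with $C$ and $C'$ exchanged gives
\begin{equation}\label{eq:blocks}
\frac1{|C||C'|}\sum_{t\in C}\sum_{s\in C'}K(t,s)\le4\bigl(e(C)+e(C')\bigr).
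\end{equation}

\paragraph{Summing up} Fix a block of length $R^{i+1}$, with sub-blocks $C_0,\dots,C_{R-1}$. Let $R^iF_k$ be the value of $E$ at the start of $C_k$, and let $R^iF_R$ be its value just after $C_{R-1}$. For $\ell\le k<R$, apply (\ref{eq:window}) with $a$ the start of $C_{k-\ell}$, and average over $t\in C_k$. By (\ref{eq:blocks}),
\[
F_k-F_{k-\ell}\le2+4\sum_{k'=k-\ell}^{k-1}\bigl(e(C_k)+e(C_{k'})\bigr).
\]
Now sum over $k$. Because $0\le F_{k+1}-F_k\le2$, the left side is
\[
\sum_{k=0}^{\ell-1}(F_{R-\ell+k}-F_k)\ge\ell\,(F_R-F_0-2\ell).
\]
The right side is at most $2R+8\ell\sum_ke(C_k)$. Thus $F_R-F_0\le4\ell+8\sum_ke(C_k)$. Adding over all blocks of length $R^{i+1}$ and using (\ref{eq:small}), the growth of $E$ over the window is at most
\[
N\Bigl(\frac4\ell+\frac{8\varepsilon}{32}\Bigr)\le\frac{\varepsilon N}2 .
\]
This completes the proof. \qed

\end{document}
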